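# The Shape of Invariant Clusters for Polynomial Programs

Claude

*Autonomous unpublished manuscript*

**Abstract.** The valid set of a polynomial template consists of the coefficient vectors that yield an inductive invariant, and an invariant cluster is a subset of it. We determine the weak homotopy type of the interior of the valid set in the limit of large template degree, for semialgebraic programs with bounded states and templates containing all monomials. The answer involves a noisy semantics, in which the state is read with a small absolute error and each displacement is executed with a small relative error. The interior is non-empty in some degree if and only if the program stays safe under such noise. In the limit, its path components correspond bijectively to certain clopen sets of recurrent states, and every component is weakly contractible. In any fixed degree, by contrast, the homotopy type of every finite complex occurs, given enough variables. For noise level $\varepsilon$ and a fixed number $n$ of variables, degree $O(\varepsilon^{-1}\log(1/\varepsilon))$ gives a non-empty interior, and no smaller exponent of the logarithm works for all $n$.

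## 1 Introduction

A Floyd–Hoare proof of a loop rests on an inductive invariant. Template-based synthesis looks for one of the form $I(x)\le 0$, where the polynomial $I$ has unknown coefficients. Wang, Xue, Zhan, Zhi and Yang [1] proposed to compute a whole *invariant cluster*, so that a proof can be adjusted when the specification changes. They use semidefinite programming to underapproximate the *valid set* of all admissible coefficients. Their completeness theorem assumes that this set has an interior point, and the sequel [2] keeps this hypothesis as its robustness assumption.

In this paper, we ask what the interior of the valid set looks like. For which programs is it non-empty? When can one invariant be deformed into another inside it, and can a connected family of invariants surround a hole? The inductive condition is not convex, so complicated answers are to be expected. We show that all the complications disappear as the degree grows, except for one discrete obstruction, namely the set of recurrent states that the invariant contains.

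The closest results on existence are converse theorems for barrier certificates. Ratschan [3] and Liu [4] derive certificates from safety under additive disturbances, and [4] covers discrete time. Bournez [5, Lemma 44] obtains a polynomial certificate common to all Euler steps, without a degree bound. Additive robustness is sufficient for an interior point, but it is not necessary (Section 2.2). The condition found here is both.

Less is known about the topology. Chatterjee et al. [6] represent the solutions of their constraint system by one point from each connected component, without classifying the components. Kvalheim [7] studies the homotopy type of the spaces of globally asymptotically stable vector fields and of their Lyapunov functions. Conley's theory [8], its version for relations [9], and the lattice theory of attractors [10] relate trapping regions to chain recurrence. To our knowledge, the homotopy type of the space of polynomial invariants of a program has not been determined.

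Our proofs use several ideas from these areas. Near fixed points, we treat the limiting directions of the steps as a cone field, in the spirit of Bernard and Suhr [11]. We also use the ideas that lattice operations kill homotopy groups [12] and that an open set of functions can be studied through a dense subspace [13].

The main contributions are as follows. They concern semialgebraic programs with bounded states and templates containing all monomials up to a given degree.

1. We characterize the programs whose valid set has an interior point in some degree (Theorem 1).
2. We classify the components of the interior in the limit of large degree, and prove that each is weakly contractible (Theorem 2). In a fixed degree the interior can have the homotopy type of any finite complex, given enough variables (Theorem 3).
3. We bound the degree at which the interior appears. The bound depends only on the noise level and the number of variables, and it is optimal up to a logarithmic factor when there are at least two variables (Theorems 4 and 5).

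Section 2 presents two examples, and Section 3 fixes the definitions. Section 4 describes the interior of the valid set, and Section 5 classifies its components. Section 6 deals with bounded degree, Section 7 treats other templates, and Section 8 concludes.

## 2 Overview

### 2.1 A Loop with Three Kinds of Invariants

Consider the Newton–Schulz iteration for the sign of a number,
$$x\leftarrow (3x-x^3)/2\qquad\text{for } |x|\le 3/2 .$$
The initial states are $[1/2,3/4]$ and the unsafe states are $(5/4,3/2]$. Each of the polynomials
$$I_1=(x-\tfrac14)(x-\tfrac98),\qquad I_2=(x^2-\tfrac1{16})(x^2-\tfrac{81}{64}),\qquad I_3=x^2-\tfrac{81}{64}$$
defines an invariant, and continues to do so after a small change of coefficients. The fixed points that these invariants contain are $\{1\}$, $\{-1,1\}$ and $\{-1,0,1\}$ respectively.

Theorem 2 shows that no two of them can be joined by a path in the interior of the valid set, in any degree. It also shows that every other interior point can be joined to one of them in a sufficiently high degree.

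### 2.2 A Loop That Is Not Robustly Safe

A braking vehicle with position $p$ and speed $v$ follows
$$(p,v)\leftarrow(p+v,\;v/2)\qquad\text{for } (p,v)\in[0,4]\times[0,1].$$
It starts in $\{0\}\times[0,1]$ and must avoid $[3,4]\times[0,1]$. Arbitrarily small additive disturbances can push it along the line $v=0$ into the unsafe set. Nevertheless, $p+av-b\le0$ is an invariant whenever $2<a<b<3$. So the valid set of the linear template has an interior point.

The disturbances that matter for this question are proportional to the length of the step. They make the vehicle overshoot a little, but cannot make it creep indefinitely.

## 3 Preliminaries

### 3.1 Basic Notions

We write $Q$ for the closed Euclidean unit ball of $\mathbb R^n$, and $X^\varepsilon$ for the open $\varepsilon$-neighborhood of a set $X$. The space of polynomials of degree at most $D$ is $\mathbb R^D[x]$, where always $D\ge1$. For a $C^1$ function $\phi$, we put $\|\phi\|=\max_Q\max(|\phi|,|\nabla\phi|)$. Polynomials are dense for this norm. A *mollifier of radius* $\delta$ is a smooth probability density supported in $\delta Q$. Standard facts on semialgebraic sets can be found in [14].

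### 3.2 Programs and Valid Sets

**Definition 1 (Program and Invariant).** A *program* is a triple $(A,T,B)$ of semialgebraic sets, consisting of initial states $A\subseteq Q$, *steps* $T\subseteq Q\times Q$ and unsafe states $B\subseteq Q$. A set $S\subseteq\mathbb R^n$ is an *invariant* if

1. $A\subseteq S$;
2. $x\in S$ and $(x,y)\in T$ imply $y\in S$;
3. $S\cap B=\emptyset$.

The loops of [1] take this form after rescaling, as do the examples above. There $T$ consists of the pairs $(x,f_i(x))$ with $c_i(x)\le0$ and $x$ in the given compact state set, so $T$ is closed. The set $B$ consists of the exit states that violate the postcondition.

**Definition 2 (Valid Set).** The *valid set* $R_D$ consists of all $I\in\mathbb R^D[x]$ for which $\{I\le0\}$ is an invariant. Its interior in $\mathbb R^D[x]$ is denoted by $R_D^\circ$.

The set $R_D$ is a semialgebraic cone. Hence $R_D\setminus R_D^\circ$ has Lebesgue measure zero, and $R_D$ has positive measure exactly when $R_D^\circ\ne\emptyset$.

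### 3.3 Noisy Runs

**Definition 3 (Noisy Step).** A pair $(x',y')$ is an *$\varepsilon$-step* if some step $(x,y)\in T$ satisfies
$$|x'-x|<\varepsilon,\qquad |(y'-x')-(y-x)|<\varepsilon\,|y-x| .$$
An *$\varepsilon$-run* is a sequence $x_0,\dots,x_m$, with $m\ge0$, whose consecutive pairs are $\varepsilon$-steps. It is an *$\varepsilon$-cycle* if $m\geq1$ and $x_m=x_0$.

Thus the program misreads the state $x'$ as $x$, and then executes the displacement $y-x$ with a relative error. We use three properties of the set $T_\varepsilon$ of $\varepsilon$-steps.

- **(N1)** $T_\varepsilon$ is open, grows with $\varepsilon$, and contains every $(x,y)\in\overline T$ with $x\ne y$. If $\varepsilon\le1$, the two ends of an $\varepsilon$-step are distinct.
- **(N2)** Translating an $\varepsilon$-step by a vector of length at most $\delta$ gives an $(\varepsilon+\delta)$-step.
- **(N3)** Every $\varepsilon$-step equals $(g(x),g(y))$ for a step $(x,y)$ and an affine map $g$ with $|g(z)-z|<3\varepsilon$ on $Q$.

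The first two follow directly from the definition. For (N3), put $v=y-x$ and $w=y'-x'$, and take
$$g(z)=z+(x'-x)+\frac{v\cdot(z-x)}{|v|^2}\,(w-v).$$

**Definition 4 (Tolerance).** A triple $(A,T,B)$ is *$\varepsilon$-tolerant* if no $\varepsilon$-run leads from $A^\varepsilon$ to $B^\varepsilon$. It is *tolerant* if this holds for some $\varepsilon>0$. Here $A$ and $B$ may be arbitrary subsets of $Q$.

**Definition 5 (Recurrent States and Cuts).** A state is *recurrent* if it lies on an $\varepsilon$-cycle for every $\varepsilon>0$. Let $Z$ be the set of recurrent states. A *cut* is a subset $E\subseteq Z$ such that
$$\bigl(A\cup E,\;T,\;B\cup(Z\setminus E)\bigr)$$
is tolerant.

The set $Z$ lies in $Q$ and is closed by (N2), so it is compact. Runs of length zero are allowed, so every cut is clopen in $Z$.

**Remark 1.** By (N3), safety under small additive perturbations of $A$, $B$ and both ends of each step implies tolerance. If the step lengths are bounded away from zero, the two notions agree and $Z$ is the usual chain recurrent set [8, 9]. They can differ when there are fixed points. In Section 2.2 every $\varepsilon$-step decreases $v$ for small $\varepsilon$, so $Z=\emptyset$ although there is a segment of fixed points.

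## 4 Interior of the Valid Set

In this section, we first describe the interior points of $R_D$, and then decide when they exist.

### 4.1 Strict Invariants

A short step still has a direction, and we need to remember it in the limit. Let
$$\Gamma_0=\Bigl\{\Bigl(x,y,\frac{y-x}{|y-x|}\Bigr)\Bigm|(x,y)\in T,\ x\ne y\Bigr\},$$
and let $\Gamma$ be its closure, which is compact. For $\gamma=(x,y,u)\in\Gamma$ and a $C^1$ function $\phi$, define the *slope*
$$\Delta\phi(\gamma)=\int_0^1\nabla\phi\bigl(x+t(y-x)\bigr)\cdot u\,dt .$$
It is continuous in $(\phi,\gamma)$, and $\phi(y)-\phi(x)=|y-x|\,\Delta\phi(\gamma)$.

**Definition 6 (Strict Function).** A $C^1$ function $\phi$ is *strict* if $\phi<0$ on $\overline A$, $\phi>0$ on $\overline B$, and every $\gamma=(x,y,u)\in\Gamma$ satisfies
$$\phi(x)\le0\le\phi(y)\implies\Delta\phi(\gamma)<0. \tag{1}$$

For $x\neq y$, condition (1) says that $\phi(x)\le0$ implies $\phi(y)<0$. For $x=y$, it says that $\phi(x)=0$ implies $\nabla\phi(x)\cdot u<0$. Equivalently, $\max(\phi(x),-\phi(y),-\Delta\phi(\gamma))$ is positive on the compact set $\Gamma$. Strictness is therefore an open condition for $\|\cdot\|$.

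**Proposition 1.** $R_D^\circ$ is the set of strict polynomials of degree at most $D$. In particular, $R_D^\circ=R_{D'}^\circ\cap\mathbb R^D[x]$ for $D\le D'$.

*Proof.* Strict polynomials are valid and form an open set.

Conversely, let $I\in R_D^\circ$. For small $\eta>0$ both $I+\eta$ and $I-\eta$ are valid, which gives the conditions on $\overline A$ and $\overline B$.

Suppose that (1) fails at $\gamma=(x,y,u)$. For $\eta>0$, put $I_\eta(z)=I(z)+\eta\,u\cdot(z-x)$. Then $I_\eta(x)\le0\le I_\eta(y)$ and $\Delta I_\eta(\gamma)\ge\eta$. Take points $(x_k,y_k,u_k)\in\Gamma_0$ converging to $\gamma$. For large $k$ the interval $[I_\eta(x_k),I_\eta(y_k))$ is non-empty, and its distance from $0$ tends to zero. Choose $c_k$ in this interval with $c_k\to0$.

The step $(x_k,y_k)$ leaves the set $\{I_\eta-c_k\le0\}$. Letting $k\to\infty$ and then $\eta\to0$ shows that $I$ is a limit of invalid polynomials, a contradiction. ∎

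### 4.2 Existence of Interior Points

Strict functions will be obtained by smoothing reachable sets.

**Lemma 1 (Smoothing).** Let $W\subseteq\mathbb R^n$ be open and closed under $\varepsilon$-steps. Let $\rho$ be a mollifier of radius $\varepsilon/2$, let $\chi=\mathbf 1_W*\rho$, and let $H$ bound the absolute values of the second derivatives of $\chi$ in unit directions. Then, for $\gamma=(x,y,u)\in\Gamma$ and $0\le r\le\varepsilon/2$,
$$\Delta\chi(\gamma)\ge r\,|\nabla\chi(y)|-Hr^2. \tag{2}$$
In particular, $\Delta\chi(\gamma)\ge0$, with strict inequality if $\nabla\chi(y)\ne0$.

*Proof.* By continuity we may assume $\gamma\in\Gamma_0$. Put $s=|y-x|\in(0,2]$, and choose a unit vector $v$ with $\nabla\chi(y)\cdot v=|\nabla\chi(y)|$. For $|e|\le\varepsilon/2$, the pair $(x-e,\ y-srv-e)$ is an $\varepsilon$-step. Hence $\mathbf 1_W(x-e)\le\mathbf 1_W(y-srv-e)$. Integration against $\rho(e)$ and Taylor's formula give
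$$\chi(x)\le\chi(y-srv)\le\chi(y)-sr|\nabla\chi(y)|+\tfrac12Hs^2r^2 .$$
Dividing by $s$ yields (2). ∎

**Theorem 1 (Existence).** For every program, the following are equivalent.

- (a) $R_D^\circ\ne\emptyset$ for some $D$.
- (b) There is a set $S\subseteq\mathbb R^n$ such that $g^{-1}(S)$ is an invariant for every affine map $g$ sufficiently close to the identity.
- (c) The program is tolerant.

*Proof.* (a)⇒(b). Take $S=\{I\le0\}$ with $I\in R_D^\circ$. The polynomial $I\circ g\in\mathbb R^D[x]$ depends continuously on $g$.

(b)⇒(c). Let $\varepsilon$ be small. Taking $g$ to be a translation gives $A^\varepsilon\subseteq S$ and $B^\varepsilon\cap S=\emptyset$. Write an $\varepsilon$-step as $(g(x),g(y))$ using (N3). If $g(x)\in S$, then $x$ lies in the invariant $g^{-1}(S)$, so $g(y)\in S$. Thus $S$ is closed under $\varepsilon$-steps.

(c)⇒(a). Let the program be $\varepsilon$-tolerant, and let $W$ be the set of endpoints of $\varepsilon$-runs starting in $A^\varepsilon$. It is open, closed under $\varepsilon$-steps, and disjoint from $B^\varepsilon$. The function $\chi$ of Lemma 1 equals $1$ on $\overline A$ and $0$ on $\overline B$. By Sard's theorem it has a regular value $c\in(0,1)$.

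Suppose that $\gamma=(x,y,u)\in\Gamma$ has $\chi(x)\ge c\ge\chi(y)$. Since $\Delta\chi(\gamma)\ge0$, we get $\chi(y)=c$. Then $\nabla\chi(y)\ne0$, and so $\Delta\chi(\gamma)>0$. Hence $c-\chi$ is strict, and so is any polynomial close enough to it. Proposition 1 gives (a). ∎

**Remark 2.** Proposition 1 and Theorem 1 did not use semialgebraicity. They hold for arbitrary sets $A,B\subseteq Q$, and we will apply them to cuts.

**Remark 3.** The completeness theorem of [1] has a second hypothesis. It requires, among other things, that $\sup\{I(f_i(x))\mid c_i(x)\le0,\ I(x)\le0\}$ vanish only on a null set of coefficients. Tolerance does not imply this. In Section 2.2, every valid $I$ has a zero on the segment of fixed points from $(0,0)$ to $(3,0)$. So this supremum is zero on the whole valid set.

## 5 Components of the Interior

Define the *trace* of a polynomial $I$ by
$$\operatorname{tr}I=\{x\in Z\mid I(x)\le0\},$$
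and put $R_D^\circ(E)=\{I\in R_D^\circ\mid\operatorname{tr}I=E\}$. In this section, we show that the trace is the only topological feature that survives as the degree grows.

### 5.1 Traces Are Cuts

**Lemma 2.** A strict polynomial has no zero in $Z$. The trace is locally constant on $R_D^\circ$, and the traces of strict polynomials of all degrees are exactly the cuts.

*Proof.* Let $I\in R_D^\circ$. The map $(J,g)\mapsto J\circ g$ is continuous. As in the proof of Theorem 1, there are therefore $\varepsilon\in(0,1]$ and a neighborhood $\mathcal N$ of $I$ such that $\{J\le0\}$ is closed under $\varepsilon$-steps for all $J\in\mathcal N$.

Suppose that $I(x_0)=0$ and that $x_0,x_1,\dots,x_m=x_0$ is an $\varepsilon$-cycle. Then $x_1\ne x_0$ and $I(x_1)\le0$. For small $\eta>0$, the polynomial
$$J(z)=I(z)+\eta\,(x_0-x_1)\cdot(z-x_1)$$
lies in $\mathcal N$ and satisfies $J(x_1)\le0<J(x_0)$. This is impossible, since an $\varepsilon$-run leads from $x_1$ to $x_0$. So $I$ has no zero in $Z$. As $Z$ is compact, the trace is locally constant.

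For $E=\operatorname{tr}I$, the sets $E$ and $Z\setminus E$ are compact, and $I$ is strict for $(A\cup E,T,B\cup(Z\setminus E))$. Theorem 1 shows that $E$ is a cut. Conversely, if $E$ is a cut, Theorem 1 gives a polynomial that is strict for this triple. It is strict for the original program and has trace $E$. ∎

### 5.2 Descent Outside the Recurrent Set

The next lemma plays the role of Conley's Lyapunov function. It also controls the slope along steps whose lengths tend to zero.

**Lemma 3.** Let $\Gamma'\subseteq\Gamma$ be compact, and assume $x\notin Z$ for all $(x,y,u)\in\Gamma'$. Then there is a smooth function $L$ with $\Delta L<0$ on $\Gamma'$.

*Proof.* For each $\gamma=(x,y,u)\in\Gamma'$, we construct a smooth $\chi$ with $\Delta\chi\ge0$ on $\Gamma$ and $\Delta\chi(\gamma)>0$. By compactness, $L$ can then be taken as minus a finite sum of such functions.

Choose $\varepsilon$ so that no $2\varepsilon$-cycle contains $x$. By (N2), no $\varepsilon$-cycle contains a point within distance $\varepsilon$ of $x$.

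*Case $x\ne y$.* By (N1), there are open balls $U$ and $V$ centered at $x$ and $y$, of radius at most $\varepsilon$, with $U\times V\subseteq T_\varepsilon$. Let $W$ be the set of endpoints of $\varepsilon$-runs starting in $V$. A run from $V$ to $U$ could be closed into a cycle, so $W\cap U=\emptyset$. For a mollifier $\rho$ of small radius, $\chi=\mathbf 1_W*\rho$ has $\chi(x)=0$ and $\chi(y)=1$. Thus $\Delta\chi(\gamma)>0$, and Lemma 1 gives $\Delta\chi\ge0$ on $\Gamma$.

*Case $x=y$.* Let $W$ be the open set of endpoints of $\varepsilon$-runs of positive length starting at $x$. It is disjoint from the open set $W'=\{z\mid(z,x)\in T_\varepsilon\}$.

Since $\gamma$ is a limit of points of $\Gamma_0$, some step starts within $\varepsilon/4$ of $x$ and has a displacement $v$ with $0<|v|\le\varepsilon/4$. Then $x+v\in W$ and $x-v\in W'$. For a mollifier $\rho$ of sufficiently small radius, at most $\varepsilon/4$, the function $\chi_0=\mathbf 1_W*\rho$ equals $1$ at $x+v$ and $0$ at $x-v$. So $\nabla\chi_0(x+e)\ne0$ for some $e$ with $|e|\le\varepsilon/4$.

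Put $\chi=\chi_0(\cdot+e)$. This is the convolution of $\mathbf 1_W$ with a mollifier of radius $\varepsilon/2$, and $\nabla\chi(y)\ne0$. Lemma 1 gives both required properties. ∎

### 5.3 The Classification

Let $R_\infty^\circ=\bigcup_DR_D^\circ$, with the direct limit topology. Every compact subset of $R_\infty^\circ$ lies in a single $R_D^\circ$. Recall that a non-empty space is *weakly contractible* if every map from a sphere into it is homotopic to a constant.

**Theorem 2 (Classification).** For every program, every cut $E$ and every $D$ with $R_D^\circ(E)\neq\emptyset$, there is $D'\ge D$ such that the inclusion
$$R_D^\circ(E)\hookrightarrow R_{D'}^\circ(E)$$
is homotopic to a constant map. Consequently, the trace is a bijection from the path components of $R_\infty^\circ$ to the cuts, and every path component is weakly contractible.

*Proof.* By Lemma 2, $R_D^\circ(E)$ is a union of connected components of $R_D^\circ$. It is therefore an open semialgebraic set, and it deformation retracts onto a compact subset $K$ [14, §9.3]. It suffices to contract $K$. We first do so through continuous functions, using minima and maxima, and then return to polynomials.

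**Step 1: A common margin.** Let $0<\kappa\le1$. A *$\kappa$-translate* is a pair obtained by translating a step by a vector of length at most $\kappa$. Say that a continuous function $\phi$ has *margin* $\kappa$ if $\phi\le-\kappa$ on $A$, $\phi\ge\kappa$ on $B$, and every $\kappa$-translate $(x,y)$ satisfies
$$\phi(x)\le\kappa\ \text{ and }\ \phi(y)\ge-\kappa\implies\phi(y)\le\phi(x)-\kappa|y-x|. \tag{3}$$
This property persists when $\kappa$ decreases.

The members of $K$ have a common margin $\kappa$. The conditions on $A$ and $B$ follow from compactness. If (3) failed for $I_k\in K$ and $\kappa_k\to0$, the steps involved would have distinct ends and would define points $\gamma_k\in\Gamma_0$. A subsequential limit $(I,\gamma)$ of $(I_k,\gamma_k)$ would then violate (1).

Define the continuous functions
$$\alpha=\min_{I\in K}I,\qquad\beta=\max_{I\in K}I .$$
Then $\alpha$ also has margin $\kappa$. To check (3) for $\alpha$, apply it to a member of $K$ that attains the minimum at $x$.

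**Step 2: A descending function.** Consider the compact set
$$\Gamma'=\{(x,y,u)\in\Gamma\mid\alpha(x)\le0\le\beta(y)\}.$$
Suppose that one of its elements had $x\in Z$. Then $\alpha(x)\le0$ gives $x\in E$, so every $I\in K$ is negative at $x$ by Lemma 2. By strictness every $I\in K$ is negative at $y$, contradicting $\beta(y)\ge0$.

Lemma 3 thus provides a smooth $L$ with $\Delta L<0$ on $\Gamma'$. After decreasing $\kappa$, every $\kappa$-translate $(x,y)$ satisfies
$$\alpha(x)\le\kappa\ \text{ and }\ \beta(y)\ge-\kappa\implies L(y)\le L(x)-\kappa|y-x|. \tag{4}$$
Otherwise, as in Step 1, a limit of violations would be a point $\gamma\in\Gamma'$ with $\Delta L(\gamma)\ge0$.

**Step 3: The contraction.** For $I\in K$ and $t\in\mathbb R$, put
$$\phi_{I,t}=\max\bigl(\alpha,\ \min(I,\ L+t)\bigr).$$
Choose $t_0$ so large that $\phi_{I,t_0}=I$ and $\phi_{I,-t_0}=\alpha$ on $2Q$, for all $I\in K$.

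We claim that each $\phi=\phi_{I,t}$ has margin $\kappa$. Since $\alpha\le\phi\le I\le\beta$, the conditions on $A$ and $B$ hold. Let $(x,y)$ be a $\kappa$-translate satisfying the premise of (3), and put $s=|y-x|$. Then $\alpha(x)\le\kappa$ and $\beta(y)\ge I(y)\ge-\kappa$. Write $G=\min(I,L+t)$, so that $G\le\phi$. One of the following cases applies.

- If $\phi(y)=\alpha(y)$, then (3) for $\alpha$ gives $\phi(y)\le\alpha(x)-\kappa s$.
- If $\phi(y)=G(y)$ and $G(x)=I(x)$, then $I(x)\le\kappa$, and (3) for $I$ gives $\phi(y)\le I(y)\le G(x)-\kappa s$.
- If $\phi(y)=G(y)$ and $G(x)=L(x)+t$, then (4) gives $\phi(y)\le L(y)+t\le G(x)-\kappa s$.

In each case $\phi(y)\le\phi(x)-\kappa s$, as claimed.

**Step 4: Return to polynomials.** The map $(I,t)\mapsto\phi_{I,t}$ is continuous from $K\times[-t_0,t_0]$ to $C(2Q)$. Let $\mathcal F$ be its compact image. Choose $\eta>0$ so that every $C^1$ function within distance $2\eta$ of $K$ is strict. Then choose a mollifier $\rho$ of radius $\delta\le\kappa$ so small that

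- $\|I*\rho-I\|\le\eta$ for all $I\in K$;
- $|\phi(z-e)-\phi(z)|\le\kappa/4$ for all $\phi\in\mathcal F$, $z\in Q$ and $|e|\le\delta$.

Let $\psi=\phi*\rho$ with $\phi\in\mathcal F$. Then $|\psi(z)-\phi(z-e)|\le\kappa/2$ for $z\in Q$ and $|e|\le\delta$. In particular $\psi<0$ on $\overline A$ and $\psi>0$ on $\overline B$.

If $\gamma=(x,y,u)\in\Gamma_0$ has $\psi(x)\le\kappa/2$ and $\psi(y)\ge-\kappa/2$, then (3) applies to all the pairs $(x-e,y-e)$ with $|e|\le\delta$. Averaging gives $\Delta\psi(\gamma)\le-\kappa$. Since $\Gamma_0$ is dense in $\Gamma$, condition (1) follows. Hence the functions $\phi*\rho$ are strict, and they form a compact set for $\|\cdot\|$.

Finally, approximate $\rho$ in $C^1(3Q)$ by a polynomial $q$, and put
$$(\mathcal P\phi)(z)=\int_{2Q}\phi(w)\,q(z-w)\,dw .$$
This is a continuous linear map from $C(2Q)$ to $\mathbb R^{D'}[x]$, where $D'=\max(D,\deg q)$. If $q$ is close enough to $\rho$, then $\mathcal P\phi$ is strict for all $\phi\in\mathcal F$, and $\|\mathcal PI-I\|\le2\eta$ for all $I\in K$.

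Move each $I\in K$ along the segment to $\mathcal PI$. Then follow $\mathcal P\phi_{I,t}$ as $t$ decreases from $t_0$ to $-t_0$. This homotopy stays in $R_{D'}^\circ$ and ends at the single polynomial $\mathcal P\alpha$. It preserves the trace by Lemma 2.

The last assertion of the theorem follows from Lemma 2, because the image of a sphere or a path lies in a single $R_D^\circ$. ∎

**Corollary 1.** If $T$ is closed and admits no infinite run from any state, then $R_\infty^\circ$ is empty or weakly contractible.

*Proof.* A recurrent state would start an infinite $\varepsilon$-run for every $\varepsilon$. By (N3) and a diagonal argument, it would start an infinite run of $T$. So $Z=\emptyset$, and there is at most one cut. ∎

**Example 1.** We verify the claims of Section 2.1. Near each of the fixed points $-1,0,1$, the displacement takes all small values of both signs, so these points are recurrent. Every other point of $[-3/2,3/2]$ is an endpoint of an interval that is mapped into its own interior. It is therefore not recurrent, by Lemma 2 applied with $A=B=\emptyset$.

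A cut must contain $1$, the limit of the runs from $A$. If it contains $0$, it must contain $-1$, the limit of the runs starting just to the left of $0$. So there are exactly three cuts, namely the traces of the strict polynomials $I_1$, $I_2$ and $I_3$.

## 6 Templates of Bounded Degree

In practice the degree is fixed in advance. We now show that Theorem 2 cannot hold without raising it, and we estimate the degree needed in Theorem 1. In this section, $C$ and its indexed variants denote constants, at least $1$, that depend only on $n$.

### 6.1 Every Homotopy Type Occurs

The following construction is based on Dowker's complexes of a relation [15]. We use the nerve theorem: a finite open cover of a metric space, or a cover of a finite complex by subcomplexes, has a nerve homotopy equivalent to the covered space if all non-empty intersections are contractible.

**Theorem 3 (Universality).** Let $D\ge1$, and let $\mathcal K$ be a non-empty finite simplicial complex. In some dimension $n$, there is a possibly nondeterministic program for which $R_D^\circ$ is homotopy equivalent to $\mathcal K$, while $R_\infty^\circ$ is weakly contractible. The sets $A$, $T$, $B$ are finite, and every run has at most one step.

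*Proof.* Let $\mathcal K$ have vertices $1,\dots,m$ and maximal faces $F_1,\dots,F_k$. Consider the open set
$$O=\Bigl\{(s,t)\in\mathbb R^m\times\mathbb R^k\Bigm|\ \sum_is_i>0,\ \ \sum_jt_j>0,\ \ (s_i\ge0\wedge t_j\ge0)\Rightarrow i\in F_j\ \text{ for all } i,j\Bigr\}.$$

*The set $O$ is homotopy equivalent to $\mathcal K$.* It is covered by the open sets $O_j=O\cap\{t_j>0\}$. Some $s_i$ is positive at each point of $O$, so $O_J=\bigcap_{j\in J}O_j$ is empty if $F_J=\bigcap_{j\in J}F_j$ is empty.

Suppose instead that $i_0\in F_J$. Let $s^*$ have entry $m$ at $i_0$ and $-1$ elsewhere, and let $t^*$ have entries $k$ on $J$ and $-1$ elsewhere. Then $(s^*,t^*)\in O_J$. To contract $O_J$, first move $t$ linearly to $t^*$, which adds no index to $\{j\mid t_j\ge0\}$. Then move $s$ linearly to $s^*$, which keeps $\{i\mid s_i\ge0\}$ inside $F_J$. The covers $(O_j)$ and $(F_j)$ thus have the same nerve, and the nerve theorem applies to both.

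*Realizing $O$.* Choose $n_0$ so that the space of polynomials of degree at most $D$ on $\mathbb R^{n_0}$ has dimension $N\ge2\max(m,k)$. At generic points $p_1,\dots,p_{N+1}$, the values of these polynomials satisfy exactly one linear relation $\sum_i\lambda_if(p_i)=0$, and all $\lambda_i$ are non-zero. After changing the overall sign and reordering, the first $\max(m,k)$ coefficients are positive.

In $\mathbb R^{2n_0+1}$, put $x_i=(p_i,0,0)$ and $y_i=(0,p_i,1)$. A polynomial $I$ of degree at most $D$ can have any prescribed restrictions $f$ and $g$ to the two copies of $\mathbb R^{n_0}$, as is shown by
$$I(x,y,z)=f(x)+g(y)-g(0)(1-z)-f(0)z.$$
Define the program as follows, and rescale it into $Q$.

- The steps are the pairs $(x_i,y_j)$ with $i\le m$, $j\le k$ and $i\notin F_j$.
- For $i>m$, put $x_i$ in $B$ if $\lambda_i>0$, and in $A$ otherwise.
- For $j>k$, put $y_j$ in $A$ if $\lambda_j>0$, and in $B$ otherwise.

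Set $s_i=-\lambda_iI(x_i)$ for $i\le m$, and $t_j=\lambda_jI(y_j)$ for $j\le k$. By the linear relation, the linear map $I\mapsto(s,t)$ sends the convex set $\{I<0\text{ on }A,\ I>0\text{ on }B\}$ onto $\{\sum s_i>0,\ \sum t_j>0\}$. By Proposition 1, it sends the open set $R_D^\circ$ onto $O$ with convex fibers. A partition of unity gives a continuous section, and $R_D^\circ$ deformation retracts onto its image along segments. Hence $R_D^\circ\simeq O\simeq\mathcal K$.

The assertion about $R_\infty^\circ$ is Corollary 1. ∎

### 6.2 An Upper Bound on the Degree

To make Theorem 1 quantitative, we replace Sard's theorem by the following result of Yomdin [16]:

> Let $q$ be a polynomial of degree at most $d$ in $n$ variables. On a ball of radius $r$, the values of $q$ at the points where $|\nabla q|\le\theta$ can be covered by $N(n,d)$ intervals of length $\theta r$, where $N(n,d)$ depends only on $n$ and $d$.

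We also use the standard device of building a mollifier by repeated convolution [17, §1.4].

**Theorem 4 (Upper Bound).** If a program in $n$ variables is $\varepsilon$-tolerant, with $0<\varepsilon\le1/2$, then $R_D^\circ\ne\emptyset$ for some
$$D\le C\,\varepsilon^{-1}\log(1/\varepsilon).$$

*Proof.* Take $W$ as in the proof of Theorem 1. By (N3), $W\subseteq4Q$. Let $k\ge n+2$ be an integer, to be chosen below. Rescaling a fixed mollifier gives a mollifier $\rho_1$ of radius $\varepsilon/(2k)$ with
$$\int|\nabla\rho_1|\le\Lambda:=C_0k/\varepsilon .$$
Let $\rho$ be the $k$-fold convolution of $\rho_1$, and let $\chi=\mathbf 1_W*\rho$. Derivatives can be placed on different factors of the convolution. So the derivatives of $\chi$ of order $j\le k$ in unit directions are bounded by $\Lambda^j$, and the Fourier transform satisfies
$$|\hat\chi(\xi)|\le C\min\bigl(1,(\Lambda/|\xi|)^k\bigr).$$

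*Approximation.* In the Fourier inversion formula for $\chi$, discard the region $|\xi|>2\Lambda$. This changes $\chi$ by at most $C\Lambda^{n+1}2^{-k}$ in the norm $\|\cdot\|$. In the remaining integral, replace the exponential by its Taylor polynomial of degree $D=\lceil12\Lambda\rceil$. For $|t|\le2\Lambda$, the errors in $e^{it}$ and in its derivative are at most $(2\Lambda)^D/D!\le2^{-D}\le2^{-k}$. Taking real parts gives $P\in\mathbb R^D[x]$ with
$$\|P-\chi\|\le\tau:=C\Lambda^{n+1}2^{-k}.$$

*Choice of a level.* For $0<h\le1$, let
$$V=\{\chi(y)\mid y\in Q,\ |\nabla\chi(y)|\le\Lambda h^n\}.$$
Cover $Q$ by at most $C(\Lambda/h)^n$ balls of radius $h/\Lambda$. On each ball, the Taylor polynomial $q$ of $\chi$ of degree $n$ at the center satisfies $|\chi-q|\le h^{n+1}$ and $|\nabla\chi-\nabla q|\le\Lambda h^n$. By Yomdin's theorem, the part of $V$ coming from this ball is covered by $C$ intervals of length $4h^{n+1}$.

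The closed $h^{n+1}$-neighborhood of $V$ therefore has measure at most $C_1\Lambda^nh$. Put $h=1/(2C_1\Lambda^n)$, and choose $c\in[1/8,7/8]$ outside this neighborhood.

We now fix $k$ so that $\tau\le h^{2n}/16$. This only requires $2^k\ge C(k/\varepsilon)^{2n^2+n+1}$, which holds for some $k\le C\log(1/\varepsilon)$. So $D$ satisfies the stated bound.

*Strictness.* Since $\tau\le1/16$, the polynomial $c-P$ is negative on $\overline A$ and positive on $\overline B$. Suppose that $\gamma=(x,y,u)\in\Gamma$ has $P(x)\ge c\ge P(y)$. By Lemma 1,
$$c-\tau\le\chi(x)\le\chi(y)\le c+\tau .$$
As $\tau\le h^{n+1}$, we get $\chi(y)\notin V$, so $|\nabla\chi(y)|>\Lambda h^n$. Apply (2) with $H=\Lambda^2$ and $r=h^n/(2\Lambda)\le\varepsilon/2$. It gives $\Delta\chi(\gamma)\ge h^{2n}/4>\tau$, and hence $\Delta P(\gamma)>0$. So $c-P$ is strict. ∎

### 6.3 A Lower Bound on the Degree

Some logarithmic factor is unavoidable. The reason is that short steps can force the boundary of an invariant to contain many nearly flat pieces.

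We use two classical inequalities, due to Chebyshev and V. Markov [18]. If a univariate polynomial $q$ of degree at most $N$ has $|q|\le1$ on $[-1,1]$, then $|q|\le4^N$ on $[-2,2]$, and $|q^{(k)}(0)|\le N^k$ for every $k$.

**Theorem 5 (Lower Bound).** Let $n\ge2$. For every sufficiently small $\varepsilon$, there is an $\varepsilon$-tolerant deterministic program in $n$ variables, with $T$ finite, such that $R_D\ne\emptyset$ implies
$$D\ge\frac1{C\varepsilon}\left(\frac{\log(1/\varepsilon)}{(\log\log(1/\varepsilon))^2}\right)^{1-1/n}.$$
In particular, no bound $C\varepsilon^{-1}\log^\theta(1/\varepsilon)$ with a fixed $\theta<1$ holds in Theorem 4 for all $n$.

*Proof.* Put $\delta=4\varepsilon$ and $M=m^n$. The integer $m$ is chosen in Step 4, and it satisfies $m\to\infty$ and $m\delta\to0$ as $\varepsilon\to0$. We first use an infinite set of steps, and make it finite at the end.

**Step 1: The program.** Consider the closed balls $G_g\subseteq Q$ of radius $\delta$ with centers $g\in4\delta\mathbb Z^n$. Number the residue classes of $g/(4\delta)$ modulo $m$ by $j=1,\dots,M$. For $g$ in class $j$, let $\nu_g$ be the unit vector in the direction $e_n-(j/M)e_1$, and put $\ell_g(x)=\nu_g\cdot(x-g)$. Define
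$$A=\bigcup_g\{x\in G_g\mid\ell_g(x)\le-\delta/2\},\qquad B=\bigcup_g\{x\in G_g\mid\ell_g(x)\ge\delta/2\},$$
$$T=\bigcup_g\{(x,y)\in G_g\times G_g\mid\ell_g(y)\le\ell_g(x)-\delta|y-x|\}.$$
The open balls of radius $2\delta$ about the centers are disjoint. By (N3), an $\varepsilon$-run from $A^\varepsilon$ stays in one of them. It starts with $\ell_g<-\delta/4$, and $\ell_g$ decreases along it. So the program is $\varepsilon$-tolerant.

Let $I\in\mathbb R^D[x]$ be non-zero, and assume only that
$$I\le0\text{ on }A,\qquad I\ge0\text{ on }B,\qquad\text{no step has }I(x)<0<I(y). \tag{5}$$
We show that $D$ satisfies the stated bound.

**Step 2: Normalization.** Let $F=I\cdot(1-|x|^2)^D$, scaled so that $\max_Q|F|=|F(p)|=1$ for some $p\in Q$. Chebyshev's inequality on lines through the origin gives $\max_Q|I|\le4^D\max_{Q/2}|I|$. It follows that $(1-|p|^2)^D\ge(3/4)^D4^{-D}$, and so $|p|<0.91$.

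Apply Markov's inequality on segments of half-length $0.05$. It shows that on $0.95\,Q$, the $k$-th derivative of $F$ along any unit direction is bounded by $\Lambda^k$, where $\Lambda=60D$.

Put $r=10\sqrt n\,m\delta$, and let $U$ be the closed ball of radius $r$ about $p$. For small $\varepsilon$ we have $U\subseteq0.95\,Q$. Suppose, for a contradiction, that
$$\Lambda r\le M/(4e). \tag{6}$$
Consider a line containing $k\ge M$ points of $U$ that are pairwise at least $\sigma$ apart and at which $|F|\le\zeta$. Lagrange interpolation with remainder gives, on the part of this line in $U$,
$$|F|\le k(2r/\sigma)^k\zeta+\frac{(2r\Lambda)^k}{k!}\le k(2r/\sigma)^k\zeta+2^{-k}. \tag{7}$$

**Step 3: Hyperplanes on which $F$ is small.** Let $G_g\subseteq U$, and put
$$h_g=\sup\{\ell_g(x)\mid x\in G_g,\ I(x)<0\}.$$
The zero set of $I$ is nowhere dense, so (5) gives $|h_g|\le\delta/2$. On $G_g$ we have $I\ge0$ where $\ell_g>h_g$. By (5), we also have $I\le0$ where $\ell_g<h_g-2\delta^2$.

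Let $\Pi_g$ be the hyperplane $\{\ell_g=h_g\}$, and let $\Omega_g\subseteq\Pi_g$ be the disc of radius $\delta/4$ about $g+h_g\nu_g$. Every point of $\Omega_g$ is within $2\delta^2$ of a zero of $F$ in $G_g$. Hence $|F|\le2\Lambda\delta^2\le M\delta$ on $\Omega_g$, by (6).

Apply (7) to each line of $\Pi_g$ through the center of $\Omega_g$. Use $k=\lceil6M\log_2M\rceil$ points of $\Omega_g$, with $\sigma=\delta/(2k)$. This gives
$$|F|\le\delta\,e^{CM\log^2M}+M^{-6M}\qquad\text{on }\Pi_g\cap U. \tag{8}$$

**Step 4: A transversal line.** From each class $j$, choose a center within distance $2\sqrt n\,m\delta$ of $p$. Its hyperplane has an equation $x_n=b_j+(j/M)x_1$. For $0\le t\le r/M$, the line through $p'=p+te_1$ in the direction $e_n$ meets these hyperplanes at points $z_1,\dots,z_M$. These points lie in $U$, since
$$|z_j-p'|\le\sqrt2\,\bigl(r/M+2\sqrt n\,m\delta+\delta/2\bigr).$$

For $i\ne j$, the inequality $|z_i-z_j|<r/M^4$ holds for a set of $t$ of measure at most $2r/M^3$. There are fewer than $M^2/2$ pairs. So we can choose $t$ such that the $z_j$ are pairwise at least $r/M^4$ apart.

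By (6), $|F(p')|\ge1-\Lambda r/M\ge1/2$. Apply (7) with $k=M$ and $\sigma=r/M^4$, using the bound (8). We obtain
$$\tfrac12\le\delta\,e^{C_2M\log^2M}+M(2/M^2)^M+2^{-M}.$$
Now set $\lambda=\log(1/\varepsilon)$ and
$$m=\Bigl\lfloor\bigl(\lambda/(2C_2\log^2\lambda)\bigr)^{1/n}\Bigr\rfloor .$$
The first term on the right is then at most $4\sqrt\varepsilon$, and the other two tend to zero. So (6) is false for small $\varepsilon$. This means $D\ge m^{n-1}/(C\varepsilon)$, which is the stated bound.

**Step 5: A finite deterministic program.** The set $T$ is a union of convex sets with non-empty interiors. It therefore has a dense sequence of steps with distinct first components. Keeping the first $N$ of them gives an $\varepsilon$-tolerant deterministic program.

Let $D$ be the largest integer below the bound. If each of these programs had a valid polynomial in $\mathbb R^D[x]$, a subsequential limit of the normalized polynomials would be non-zero and satisfy (5). This is impossible, so $R_D=\emptyset$ for some $N$. ∎

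## 7 Extensions

### 7.1 Semialgebraic Templates

The paper [1] also considers conjunctions and disjunctions of polynomial inequalities. Condition (b) of Theorem 1 places no restriction on the set $S$, so it applies to these templates as well.

**Corollary 2.** Fix a Boolean combination of inequalities $I_1\le0,\dots,I_k\le0$, in which the $I_j$ range independently over spaces $\mathbb R^{D_j}[x]$. If the valid set of this template has positive measure, then $R_D$ has positive measure for some $D$.

*Proof.* The valid set is semialgebraic, so it has an interior point $(I_1,\dots,I_k)$. For affine $g$ near the identity, $(I_1\circ g,\dots,I_k\circ g)$ is also valid. This is condition (b). ∎

Thus Boolean structure may lower the required degree, but it does not enlarge the class of programs that have a cluster of positive measure. The same argument applies to a neural network template with an open set of valid weights, provided that the input enters only through a fully connected affine layer. That layer absorbs $g$.

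### 7.2 Sparse Templates

Theorem 1 does not extend to templates that omit monomials. For example, take the quarter-turn rotation of the unit disc, with $A=\{0\}$ and $B$ the unit circle. Noisy runs can spiral outwards, so the program is not tolerant. Yet $x_1^2+x_2^2-b\le0$ is an invariant for all $0\le b<1$.

The description of the interior does extend. A template $a_0+\sum_{j=1}^m a_j\psi_j(x)$ with fixed polynomials $\psi_j$ is the full linear template for the image of the program under $\psi=(\psi_1,\dots,\psi_m)$. After rescaling, Proposition 1 applies to that image.

## 8 Conclusions and Future Work

For semialgebraic programs with bounded states and full polynomial templates, we have determined the interior of the valid set, up to weak homotopy equivalence, in the limit of large degree. It is non-empty exactly for tolerant programs, and it has one weakly contractible component for each cut of the recurrent set. Any further components or holes in a given degree are removed by passing to a higher degree.

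Several quantitative questions remain open. Theorem 2 gives no bound on the degree $D'$ at which this happens. For a fixed number of variables, Theorems 4 and 5 leave a factor of about $\log^{1/n}(1/\varepsilon)$ between them. It would also be useful to turn the contraction in Theorem 2 into a numerical continuation method, which would move between invariants of the same trace as a specification evolves.
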